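\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Flow}{\mathrm{Flow}}
\newcommand{\Cong}{\mathrm{Cong}}
\newcommand{\Lat}{\mathrm{Lat}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\e}{\epsilon}
\newcommand{\etal}{{\em et al.}}

\begin{document}

\title{Lower bounds for latency- and bandwidth-aware VM allocation in tree networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cloud tenants need their virtual machines (VMs) to be connected with both sufficient bandwidth and low delay. Dutta, Kapralov, Post and Shinde showed that a request on $k$ VMs can be placed in an $n$-node tree network with minimum congestion in time $O(3^kn)$. They remarked that their dynamic program can also minimize maximum latency subject to bandwidth constraints. We study this problem with the maximum taken over the pairs of VMs that communicate, and we show that under standard complexity assumptions it has no comparable algorithm.

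We prove that the problem is W[1]-hard in $k$ even when the request is a weighted path, although for paths either constraint alone can be handled in time $2^{O(k)}\poly(n)$. For general requests we determine the cost of accuracy, assuming the Exponential Time Hypothesis. For every sufficiently small fixed $\e>0$, approximating the latency within $1+\e$ while respecting all capacities requires time $(1/\e)^{\Omega(k)}$, and we give an algorithm with running time $O(1/\e)^k\poly(n)$. Exact optimization requires time $2^{\Omega(k\log k)}$ even with only $k$ servers, where exhaustive search is therefore optimal up to a constant in the exponent. These two lower bounds hold for unweighted requests in networks of height two.
\end{abstract}

\section{Introduction}\label{sec:intro}

An Infrastructure-as-a-Service provider decides which servers will run a tenant's virtual machines (VMs), and this decision determines the network performance that the tenant sees. The tenant describes its needs by a request graph, whose nodes are VMs and whose edges carry bandwidth requirements. Data centers are commonly modeled as trees, so the placement of the VMs also fixes the route of every request edge.

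Dutta, Kapralov, Post and Shinde~\cite{DKPS} proved that minimizing congestion in this model is $\mathcal{NP}$-hard, even for weighted paths and unweighted trees. They also observed that the number $k$ of VMs is often far smaller than the size $n$ of the network, and gave an exact algorithm with running time $O(3^kn)$. The algorithm works because the load on a link depends only on the set of VMs below it.

Bandwidth is seldom the only requirement. A web server should be close to the application server it calls, and the application server should be close to its database. The distance between two VMs that never exchange a message does not matter. This leads to the following problem: given a tree network with link capacities and delays, find an allocation that respects the capacities and minimizes the largest delay of a request edge.

Section 5.3 of~\cite{DKPS} states, without details, that a modified recurrence minimizes average or maximum latency under bandwidth constraints. It does not specify the pairs of VMs over which the maximum ranges. The statement is correct for the average, and the maximum over \emph{all} pairs can also be minimized in time $3^k\poly(n)$ (Section~\ref{sec:other}). In this paper we show that the method reaches its limit at the maximum over \emph{communicating} pairs.

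\subsection{Our Contributions}

First, we prove that the problem is W[1]-hard with parameter $k$ even when the request is a weighted path (Theorem~\ref{thm:path}). Unless $\mathrm{FPT}=\mathrm{W[1]}$, no algorithm runs in time $F(k)\poly(n)$ for any computable $F$. The Exponential Time Hypothesis (ETH) also excludes time $F(k)n^{o(k/\log k)}$. The hardness comes from combining the two constraints. Bandwidth alone is handled by~\cite{DKPS}. For a path, a latency bound alone asks for a simple $k$-vertex path in the graph of sufficiently close servers, which takes time $2^{O(k)}\poly(n)$~\cite{AYZ}. For weighted requests of maximum degree five, we prove the same lower bounds in networks of height two, even if capacities may be exceeded by any fixed factor (Theorem~\ref{thm:robust}).

Second, we ask what must replace the base $3$ when latency is needed only to limited accuracy. Assuming ETH, for every sufficiently small fixed $\e$, a $(1+\e)$-approximation that respects the capacities needs time $(1/\e)^{\Omega(k)}$, with an absolute constant in the exponent. An exact algorithm cannot run in time $2^{o(k\log k)}\poly(n)$ (Theorem~\ref{thm:eth}). Both bounds hold for unweighted requests in networks of height two with exactly $k$ servers. On these instances, trying all $k!$ allocations is optimal up to a constant in the exponent.

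Third, we show that the bound for approximation is tight in the same sense. Adding rounded distances to the dynamic program gives a $(1+\e)$-approximation in time $(8/\e+9)^k\poly(n)$ for every request and every tree network (Theorem~\ref{thm:alg}). Under ETH, the best possible base is thus $(1/\e)^{\Theta(1)}$.

\subsection{Outline of the paper}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:hardness} contains the lower bounds and Section~\ref{sec:algo} the algorithm. Section~\ref{sec:conclusion} lists the questions that remain.

\section{Related Work}\label{sec:related}

Besides~\cite{DKPS}, the closest work is that of Figiel \etal~\cite{Figiel}, who find minimum-cost embeddings in tree networks in time $O(3^k(n+k^2))$. They also prove that a relaxed mapping problem is W[1]-hard, and has no $F(k)n^{o(k)}$ algorithm under ETH. That reduction uses an arbitrary graph as the physical network, so it does not apply to trees. Rost and Schmid~\cite{RS} prove $\mathcal{NP}$-completeness for many embedding variants in general networks, including variants with latency bounds on request edges. Pankratov \etal~\cite{PAS} and Benhamiche \etal~\cite{BFL} classify particular request topologies in trees as polynomial or $\mathcal{NP}$-hard. We know of no earlier result that excludes time $2^{O(k)}\poly(n)$ for our problem.

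Without capacities, and with servers evenly spaced along a line, our problem is the classical graph bandwidth problem. This is $\mathcal{NP}$-hard~\cite{Pap}, but Feige and Kilian showed that it can be solved in time $2^{O(k)}$ (see~\cite{Feige}). In contrast, Cygan \etal~\cite{Cygan} proved that subgraph isomorphism between arbitrary $k$-vertex graphs needs time $2^{\Omega(k\log k)}$ under ETH. Our proof of Theorem~\ref{thm:eth} borrows two of their ideas: packing many colors into one symbol, and guessing how often each symbol is used. Their host graph can express an arbitrary relation between positions, which a tree network cannot. We instead arrange the symbols in rows and columns, so that each request edge is responsible for tests in just one rack.

Our parameterized reductions start from a theorem of Marx~\cite{Marx}. They force equalities by cycles of inequalities. Replacing equality tests by order tests is a familiar device, used for example for multiple-interval graphs~\cite{FHRV} and for geometric problems~\cite{MS}.

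\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{DKPS}, with delays added. The network $N$ is a tree on $n$ nodes, rooted at a gateway $g$. Its leaves are the \emph{servers}. Each link $e$ has a capacity $c_e$ and a delay $d_e$, both positive integers, and $\dist(x,y)$ is the total delay between nodes $x$ and $y$. A \emph{rack} is an internal node all of whose children are servers. The capacity and delay of a server or rack are those of the link to its parent.

The request $G_R$ is a graph on a set $V$ of $k$ VMs together with $g$. Each edge has a positive integer weight, its bandwidth requirement. The request is \emph{unweighted} if all weights are $1$. For $S\subseteq V$, let $\Flow[S]$ be the total weight of the edges with exactly one end in $S$. Our lower bounds use no request edges at $g$.

An \emph{embedding} is an injective map $\pi$ from $V$ to the servers, extended by $\pi(g)=g$. If $S_e$ is the set of VMs placed below link $e$, the load on $e$ is $\Flow[S_e]$. In particular, the load on the link of an occupied server is the weighted degree of its VM. Define
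\[
\Cong(\pi)=\max_{e\in N}\frac{\Flow[S_e]}{c_e},
\qquad
\Lat(\pi)=\max_{uv\in E(G_R)}\dist(\pi(u),\pi(v)).
\]
We call $\pi$ \emph{feasible} if $\Cong(\pi)\le1$. The \emph{latency-bounded embedding problem} asks, for an integer $D$, whether some feasible embedding has latency at most $D$. A \emph{$(1+\e)$-approximation} must return a feasible embedding whenever one exists, with latency at most $1+\e$ times the minimum over feasible embeddings.

We write $[M]=\{1,\ldots,M\}$, and $F$ denotes an arbitrary computable function. ETH asserts that for some $c>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$. Our upper bounds count arithmetic operations.

\section{Hardness results}\label{sec:hardness}

We reduce from two problems. An instance of \emph{partitioned subgraph isomorphism} consists of a simple graph $Q$ with $m$ edges and no isolated vertices, and a list of allowed pairs from $[M]^2$ for each edge. The task is to give every vertex a value in $[M]$ so that every edge receives an allowed pair. The second problem is 3-coloring.

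\begin{theorem}[\cite{FHRV,Marx}]\label{thm:psi}
Partitioned subgraph isomorphism is W[1]-hard with parameter $m$. Under ETH it cannot be solved in time $F(m)M^{o(m/\log m)}$.
\end{theorem}

\begin{theorem}[\cite{IPZ}; see also \cite{Cygan}]\label{thm:col}
Under ETH there is a constant $\gamma>0$ such that 3-colorability of $\nu$-vertex graphs of maximum degree four cannot be decided in time $O(2^{\gamma\nu})$.
\end{theorem}

All delays in our reductions are polynomially bounded. By subdividing links, the lower bounds therefore also hold for hop counts, if one drops the restrictions on the height and number of nodes of the network.

\subsection{Weighted topologies}

A \emph{comparison system} has $m$ variables with values in $[M]$ and a set of comparisons $\phi(y)\le\psi(y')$. Here $y$ and $y'$ are distinct variables, and each comparison has its own tables $\phi,\psi:[M]\to[M]$. Every variable occurs in at least one and at most four comparisons, so there are at most $2m$ comparisons.

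\begin{lemma}\label{lem:comp}
Satisfiability of comparison systems is W[1]-hard with parameter $m$. Under ETH it cannot be decided in time $F(m)M^{o(m/\log m)}$.
\end{lemma}

\begin{proof}
Take an instance of partitioned subgraph isomorphism. We may assume that no list is empty. After squaring $M$ and repeating entries, every list has exactly $M$ entries. For each edge $a$ of $Q$, create a variable $y_a$ that selects an entry of its list. Let $\phi_{a,x}(i)$ be the value that entry $i$ gives to the endpoint $x$. For each vertex $x$ with incident edges $a_1,\ldots,a_d$, where $d\ge2$, impose
\[
\phi_{a_1,x}(y_{a_1})\le\phi_{a_2,x}(y_{a_2})\le\cdots\le\phi_{a_d,x}(y_{a_d})\le\phi_{a_1,x}(y_{a_1}).
\]
These comparisons hold exactly when the selected entries agree on $x$. Each variable occurs in at most two comparisons per endpoint. Discard the variables that occur in none, and apply Theorem~\ref{thm:psi}.
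\end{proof}

In a path request, a latency bound relates only consecutive VMs. We use it to pass a value along the path, and we use competition for bandwidth to compare values held by distant parts of the path.

\begin{theorem}\label{thm:path}
The latency-bounded embedding problem is W[1]-hard with parameter $k$, even when the request is a path with integer weights of size $O(k)$. Under ETH these instances cannot be solved in time $F(k)n^{o(k/\log k)}$.
\end{theorem}

\begin{proof}
Take a comparison system. For each variable $y$ add a \emph{closing} comparison $y\le y$, in which both tables are the identity. There are now at most $3m$ comparisons.

\medskip\noindent\emph{The request.}
Each comparison $\kappa$, say $\phi(y)\le\psi(y')$, contributes three triples of VMs. The triple $A_\kappa$ is owned by $y$, and the triples $B_\kappa$ and $Z_\kappa$ are owned by $y'$. Order all triples as $U_1,\ldots,U_t$ so that
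\begin{itemize}
\item the triples owned by each variable form a contiguous \emph{block};
\item $Z_\kappa$ directly follows $B_\kappa$, for every $\kappa$;
\item each block begins with $B_\kappa,Z_\kappa$ and ends with $A_\kappa$, where $\kappa$ is its closing comparison.
\end{itemize}
In this order $A_\kappa$ is never next to $B_\kappa$ or $Z_\kappa$. For a closing comparison, the block has at least one further triple, which separates them. For any other comparison, they lie in the interiors of different blocks.

Write $U_j=\{v_j^1,v_j^2,v_j^3\}$. The request is the path $v_1^1,v_1^2,v_1^3,v_2^1,\ldots,v_t^3$. The edge $v_j^1v_j^2$ has weight $5j$, and $v_j^2v_j^3$ has weight $5(2t+1-j)$. The edge $v_j^3v_{j+1}^1$ has weight $3$ if $U_j$ is some $B_\kappa$, and weight $1$ otherwise. Hence
\begin{equation}\label{eq:flows}
\Flow[A_\kappa]\in\{1,2\},\qquad \Flow[B_\kappa]\le4,\qquad \Flow[Z_\kappa]=4,\qquad \Flow[B_\kappa\cup Z_\kappa]\le2 .
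\end{equation}

\medskip\noindent\emph{The network.}
For every $j\in[t]$ and $i\in[M]$ create a rack $(j,i)$ with three servers. With $\Lambda=2M+3$, their parameters are as follows.
\[
\begin{array}{c|ccc}
 & \text{server }1&\text{server }2&\text{server }3\\ \hline
\text{capacity}&5j+3&5(2t+1)&5(2t+1-j)+3\\
\text{delay}&\Lambda(M+1-i)&\Lambda&\Lambda i
\end{array}
\]
There is one exception: if $U_j$ begins a block, server 1 has delay $\Lambda$.

For every comparison $\kappa$, with tables $\phi$ and $\psi$, create a \emph{spine}, a path $g=s_0,s_1,\ldots,s_M$. Different spines share only $g$. Attach rack $(j,i)$ to $s_{\phi(i)}$ if $U_j=A_\kappa$, to $s_{\psi(i)}$ if $U_j=B_\kappa$, and to $s_M$ if $U_j=Z_\kappa$. All rack links and spine links have capacity $4$ and delay $1$. Set $D=\Lambda(M+2)-1$.

\medskip\noindent\emph{Server and rack links.}
Call an embedding \emph{canonical} if each triple $U_j$ has an index $i(U_j)\in[M]$ such that $v_j^p$ is on server $p$ of rack $(j,i(U_j))$ for $p=1,2,3$. By the table and \eqref{eq:flows}, a canonical embedding respects all server and rack capacities.

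Conversely, every feasible embedding is canonical. The edges inside a triple have weight at least $5$ and cannot cross a rack link, so $U_j$ fills some rack $(j',i)$. The weighted degree of $v_j^2$ is $5(2t+1)$, which only server 2 can carry. The weighted degree of $v_j^3$ is at least $5(t+1)>5j'+3$, so $v_j^3$ is on server 3 and $v_j^1$ is on server 1. The capacities of these two servers give
\[
5j\le5j'+3\qquad\text{and}\qquad 5(2t+1-j)\le5(2t+1-j')+3,
\]
and hence $j=j'$.

\medskip\noindent\emph{Spine links.}
Consider a canonical embedding and the link $s_{x-1}s_x$ on the spine of $\kappa$. The triple $Z_\kappa$ is always below this link. The triple $A_\kappa$ is below it exactly when $x\le\phi(i(A_\kappa))$, and $B_\kappa$ exactly when $x\le\psi(i(B_\kappa))$. No other VM is below it, and no request edge joins $A_\kappa$ to $B_\kappa\cup Z_\kappa$. By \eqref{eq:flows}, the load is at least $5$ if $A_\kappa$ is below the link and $B_\kappa$ is not, and at most $4$ in the other three cases. Thus the capacities of this spine are respected if and only if
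\begin{equation}\label{eq:spine}
\phi(i(A_\kappa))\le\psi(i(B_\kappa)).
\end{equation}

\medskip\noindent\emph{Latency.}
A route between two servers uses at most $2M+2=\Lambda-1$ rack and spine links. So its delay is at most $D$ if and only if the two server delays sum to at most $\Lambda(M+1)$. In a canonical embedding this always holds for edges inside a triple and for edges between blocks. For the edge from $U_j$ to $U_{j+1}$ within a block, it says that $i(U_j)+M+1-i(U_{j+1})\le M+1$. The latency is therefore at most $D$ if and only if the indices are nondecreasing along each block.

\medskip
If the system is satisfiable, give every triple the value of its owner as its index. The resulting canonical embedding is feasible and has latency at most $D$. Conversely, take a feasible embedding of latency at most $D$. The indices are nondecreasing along each block, and \eqref{eq:spine} for the closing comparison says that the last index is at most the first. All indices in a block are therefore equal, and by \eqref{eq:spine} these common values satisfy the system.

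Finally, $9m\le k\le27m$ and $n=O(mM)$, so Lemma~\ref{lem:comp} gives both claims.
\end{proof}

This construction uses a deep network and exact capacities. For more general requests, neither is needed.

\begin{theorem}\label{thm:robust}
Fix an integer $\alpha\ge1$, and consider weighted requests of maximum degree five in networks of height two. It is W[1]-hard, with parameter $k$, to distinguish instances that have a feasible embedding of latency at most $D$ from instances in which every embedding of latency at most $D$ has congestion greater than $\alpha$. Under ETH this cannot be done in time $F(k)n^{o(k/\log k)}$.
\end{theorem}

\begin{proof}
Take a comparison system with variables $y_1,\ldots,y_m$, and let $W=5\alpha$. For each $j$ create a star with leaves $v_j^1,\ldots,v_j^5$. The edge to $v_j^p$ has weight $W^{a(j,p)}$, where
\[
(a(j,1),\ldots,a(j,5))=(j,\ 2m+1-j,\ 2m+1,\ 2m+2,\ 2m+3).
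\]
Assign the occurrences of $y_j$ to distinct leaves among $v_j^1,\ldots,v_j^4$. For each comparison, join its two leaves by an edge of weight $1$.

For every $j\in[m]$ and $i\in[M]$, attach to $g$ a rack $(j,i)$ of capacity $4$ and delay $1$, with six servers. Server $p\le4$ has capacity $2W^{a(j,p)}$, and servers 5 and 6 have capacity $2W^{2m+3}$. Server $p$ has delay $\phi(i)$ if $v_j^p$ represents a left-hand side $\phi(y_j)$, and delay $M+1-\psi(i)$ if it represents a right-hand side $\psi(y_j)$. All other servers have delay $1$. Set $D=M+3$.

Call an embedding canonical if each star $j$ fills a rack $(j,i_j)$, with $v_j^p$ on server $p$ for $p\le4$. Such an embedding is feasible: at most four unit edges leave each rack, the leaf $v_j^p$ has weighted degree at most $W^{a(j,p)}+1$, and the center has weighted degree at most $2W^{2m+3}$. Star edges have delay at most $M+1$. The edge of a comparison $\phi(y_j)\le\psi(y_{j'})$ has delay $D+\phi(i_j)-\psi(i_{j'})$. So a canonical embedding has latency at most $D$ exactly when $(i_1,\ldots,i_m)$ satisfies the system.

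It remains to show that every embedding of congestion at most $\alpha$ is canonical. Star edges have weight greater than $4\alpha$, so star $j$ fills some rack $(j',i)$. Since $2\alpha<W$, a server of capacity $2W^a$ cannot host an endpoint of an edge of weight $W^{a+1}$ or more. Hence the center and $v_j^5$ take servers 5 and 6. Then $v_j^4,v_j^3,v_j^2,v_j^1$ are forced in turn onto servers $4,3,2,1$. The last two placements give $2m+1-j\le2m+1-j'$ and $j\le j'$, so $j=j'$. As $k=6m$ and $n=O(mM)$, Lemma~\ref{lem:comp} completes the proof.
\end{proof}

\subsection{Unweighted topologies}

The reductions above need many more servers than VMs, and very precise delays. We now turn to small networks and to fixed accuracy.

\begin{theorem}\label{thm:eth}
Assume ETH. There are a constant $\delta>0$ and an integer $D_0$ such that the following hold, even for unweighted requests in networks of height two with exactly $k$ servers and $n\le2k$ nodes.
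\begin{enumerate}
\item[(a)] For every fixed $D\ge D_0$, the latency-bounded embedding problem cannot be solved in time $(D+1)^{\delta k}\poly(n)$.
\item[(b)] For every fixed $0<\e<1/D_0$, no $(1+\e)$-approximation runs in time $(1/\e)^{\delta k}\poly(n)$.
\item[(c)] When $D\le k$ is part of the input, the problem cannot be solved in time $2^{o(k\log k)}\poly(n)$.
\end{enumerate}
\end{theorem}

The theorem follows from a reduction in which a constant number of VMs represents $w$ colors at once.

\begin{lemma}\label{lem:reduction}
Let $w\ge1$, $r=3^w$ and $D\ge2r+2$ be integers, and let $H$ be a graph with $\nu\ge r^7$ vertices and maximum degree at most four. For some $k$ with $240\nu/w\le k\le264\nu/w$, one can list at most $2^{k/3}$ instances with $k$ VMs, each in polynomial time and of the form described in Theorem~\ref{thm:eth}, with the following property: $H$ is 3-colorable if and only if some listed instance has a feasible embedding of latency at most $D$.
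\end{lemma}

\begin{proof}
We write a coloring as a table of words, so that every test involves a single row or a single column. The network holds the table twice, once with a rack per row and once with a rack per column. Rack capacities perform the tests, and the latency bound makes the two copies agree.

\medskip\noindent\emph{Tests.}
Orient the edges of $H$ arbitrarily. An \emph{incidence} is a pair consisting of an edge and one of its endpoints. Number the incidences at each vertex consecutively. Give each incidence a \emph{type} $(\sigma,\tau)\in\{1,2\}^2$, where $\sigma=1$ exactly when its number is odd, and $\tau=1$ exactly when the endpoint is the tail of the edge.

We color the incidences with three colors. A \emph{row test} requires two consecutive incidences at a vertex to have the same color. A \emph{column test} requires the two incidences of an edge to have different colors. Then $H$ is 3-colorable if and only if some coloring of the incidences passes all tests.

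\medskip\noindent\emph{Rows, columns and words.}
Let $q=r^2$. The table has $q$ rows and $q$ columns, both indexed by $\mathbb Z_r^2$. Distribute the vertices of $H$ as evenly as possible among the rows, so that each row gets at most $2\nu/q$. Group the edges by the ordered pair (row of tail, row of head), and distribute each group as evenly as possible among the columns. An incidence belongs to the cell given by the row of its vertex and the column of its edge.

A row contains at most $8\nu/q$ incidences. They are the tails of $q$ groups and the heads of $q$ groups, and each group is spread evenly. Since $\nu\ge q^3$, every cell contains at most
\[
8\nu/q^2+2q\le10\nu/q^2
\]
incidences.

Let $h=\lceil10\nu/(q^2w)\rceil$. For each cell $(a,b)$, type $(\sigma,\tau)$ and $i\in[h]$, create a \emph{word} $(a,b,\sigma,\tau,i)$ with $w$ positions. Give every incidence its own position in a word of its cell and type. Since $\nu\ge q^2w$, the number $K=4q^2h$ of words satisfies
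\[
40\nu/w\le K\le44\nu/w .
\]
A \emph{value} is one of the $r$ strings of $w$ colors. An assignment of values to words colors all incidences; unused positions are ignored. Each row test involves two words in the same row with different $\sigma$. Each column test involves two words in the same column with different $\tau$. With $s=2qh$, every row has exactly $s$ words with each $\sigma$, and every column has exactly $s$ words with each $\tau$.

\medskip\noindent\emph{Classes.}
Let $\mathbf e_1=(1,0)$ and $\mathbf e_2=(0,1)$ in $\mathbb Z_r^2$. A \emph{class} is an orbit of the map
\[
(a,b,\sigma,\tau,i)\mapsto(a+\mathbf e_\sigma,\ b+\mathbf e_\tau,\ \sigma,\tau,i).
\]
There are $J=K/r$ classes, which we number $1,\ldots,J$. Each consists of $r$ words of one type. Give the words of each class distinct \emph{levels} $1,\ldots,r$.

The words of a class lie in distinct rows, which form a line of direction $\mathbf e_\sigma$ in $\mathbb Z_r^2$. They also lie in distinct columns, which form a line of direction $\mathbf e_\tau$. Two lines with directions $\mathbf e_1$ and $\mathbf e_2$ meet in exactly one point. This gives the key property:
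\begin{quote}
$(*)$ For two classes with different $\sigma$, exactly one pair of words, one from each class, shares a row. For two classes with different $\tau$, exactly one such pair shares a column.
\end{quote}

A \emph{census} specifies a multiset of $r$ values for every class. There are $\binom{2r-1}{r}^J\le4^K$ censuses, and we build one instance for each. Fix a census, and regard the multiset of each class as $r$ distinct \emph{items}, each labeled by a value.

\medskip\noindent\emph{The request.}
Each item $u$ contributes a row VM $u^{\rm row}$, a column VM $u^{\rm col}$, and a \emph{connector} VM adjacent to exactly these two.

Let $u$ and $v$ be items whose classes have different $\sigma$. By $(*)$, these classes contain a unique pair of words $\omega,\omega'$ in a common row. Join $u^{\rm row}$ to $v^{\rm row}$ if giving $\omega$ the value of $u$ and $\omega'$ the value of $v$ passes all row tests between these two words. In particular, join them if there is no such test. Join column VMs in the same way, using classes with different $\tau$ and column tests.

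So far each row or column VM has degree at most $K/2+1\le K$. Add a clique of $3K$ \emph{padding} VMs. Join every row VM of class $j$ to enough padding VMs to make its degree exactly $K+j$. Likewise make the degree of every column VM of class $j$ exactly $K+J+j$. These degrees lie between $K+1$ and $2K$, whereas connectors have degree $2$ and padding VMs have degree at least $3K-1>2K$. All edges have weight $1$. The number of VMs is $k=6K$, which is in the stated range, and $4^K=2^{k/3}$.

\medskip\noindent\emph{The network.}
The children of $g$ are the following $2q+2$ racks, all of delay $1$.
\begin{itemize}
\item Each row has a rack, with a server for each word of that row. A word of class $j$ and level $\lambda$ gives a server of capacity $K+j$ and delay $\lambda$.
\item Each column has a rack, with a server for each word of that column. A word of class $j$ and level $\lambda$ gives a server of capacity $K+J+j$ and delay $\lambda$.
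\item The connector rack has $J$ servers of each level $\lambda\in[r]$, with capacity $2$ and delay $D-2-\lambda$.
\item The padding rack has a server for each padding VM, with capacity equal to that VM's degree and delay $1$.
\end{itemize}
The capacity of a row or column rack is the sum of its server capacities minus $2s^2$. This is positive, since the sum exceeds $2sK$ and $K>s$. The capacity of each of the other two racks is the sum of its server capacities. There are exactly $k$ servers, and $n=k+2q+3\le2k$.

\medskip\noindent\emph{Server links.}
Every embedding uses all servers, and the server capacities form the same multiset as the VM degrees. So the server capacities are respected if and only if every VM is on a server whose capacity equals its degree. Call such an embedding canonical. In a canonical embedding, the row VMs of class $j$ occupy exactly the row servers of the words of class $j$, and the same holds for columns. The connectors fill the connector rack and the padding VMs fill the padding rack. The capacities of these last two racks are then respected.

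\medskip\noindent\emph{Latency.}
In a canonical embedding, an edge that does not meet a connector has delay at most $2r+2\le D$. An edge from a row or column VM at level $\lambda$ to a connector at level $\lambda'$ has delay $D+\lambda-\lambda'$.

Suppose that the latency is at most $D$. Then the level of each row VM is at most that of its connector. Summed over all items, both levels total $J(1+\cdots+r)$, so they are equal for every item. The same argument applies to column VMs. Thus the latency is at most $D$ if and only if the three VMs of every item have the same level.

A class has only one word of each level. So in this case $u^{\rm row}$ and $u^{\rm col}$ occupy the two servers of a single word. Giving that word the value of $u$ defines an assignment, which we call the \emph{induced assignment}.

\medskip\noindent\emph{Rack links.}
Consider a canonical embedding of latency at most $D$, and a row rack. Its load is the sum of the degrees of its VMs, minus twice the number of request edges among them. The degree sum equals the sum of the server capacities. Hence the capacity of the rack is respected if and only if its VMs span at least $s^2$ edges.

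The rack holds $s$ VMs with each $\sigma$, and row VMs with equal $\sigma$ are not adjacent. So the condition says that all pairs with different $\sigma$ are adjacent. Such a pair occupies the servers of two words in this row. By $(*)$, these are the very words used to decide whether the pair is adjacent. The capacity of the rack is therefore respected if and only if the induced assignment passes all row tests in this row. The same argument applies to column racks.

\medskip
It follows that a feasible embedding of latency at most $D$ induces an assignment that passes all tests, so $H$ is 3-colorable. Conversely, suppose an assignment passes all tests, and take the census formed by its values. In each class, match the items to words with the same values. Put each item's row and column VMs on the servers of its word, and its connector on a connector server of the same level. This is possible because there are $J$ words of each level. Put each padding VM on its own server. This embedding is canonical, has latency at most $D$, and induces the given assignment, so it is feasible.
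\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Let $\gamma$ be as in Theorem~\ref{thm:col}. Set $\delta=\gamma/4000$ and $D_0=2\cdot3^{\lceil264/\gamma\rceil}+2$.

For (a), let $w$ be the largest integer with $2\cdot3^w+2\le D$. Then $w\ge264/\gamma$, and $D+1\le2\cdot3^{w+1}+2\le2^{5w}$. Graphs with fewer than $3^{7w}$ vertices have constant size. For a larger graph, run the supposed algorithm on all instances from Lemma~\ref{lem:reduction}. This decides 3-colorability in time
\[
2^{k/3}(D+1)^{\delta k}\poly(\nu)\le2^{(88/w+1320\delta)\nu}\poly(\nu)\le2^{2\gamma\nu/3}\poly(\nu),
\]
contradicting Theorem~\ref{thm:col}.

For (b), let $D=\lceil1/\e\rceil-1\ge D_0$. Latencies are integers and $(1+\e)D<D+1$, so a $(1+\e)$-approximation decides whether latency $D$ is achievable. Since $1/\e\le D+1$, part (a) applies.

For (c), take $w=\lfloor(\log_3\nu)/7\rfloor$ and $D=2\cdot3^w+2$. Then $k=\Theta(\nu/\log\nu)$, and $D\le k$ for large $\nu$. The supposed algorithm would decide 3-colorability in time $2^{k/3+o(k\log k)}\poly(\nu)=2^{o(\nu)}$, again a contradiction.
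\end{proof}

\section{Algorithm}\label{sec:algo}

Exhaustive search matches part (c) of Theorem~\ref{thm:eth} when there are $k$ servers. We now match parts (a) and (b) by adding distances to the table of~\cite{DKPS}. In this section delays may be zero.

\subsection{Embedding with a bounded latency}

As in~\cite{DKPS}, we first replace each node with more than two children by a binary tree, whose new links have infinite capacity. We give these links zero delay. Feasibility and distances are unchanged, and the resulting tree $T$ has $O(n)$ nodes. Let $T_x$ be the subtree rooted at $x$.

Consider an injective map $\pi$ from a set $S\subseteq V$ to the servers of $T_x$. Call it \emph{valid} if $\Flow[S_e]\le c_e$ for every link $e$ of $T_x$, and every request edge with both ends in $S\cup\{g\}$ has delay at most $D$. Its \emph{profile} is the pair $(S,p)$, where $p(v)=\min\{D+1,\dist(\pi(v),x)\}$ for $v\in S$. Algorithm~\ref{alg:lat} computes the set $\mathcal P_x$ of profiles of valid maps.

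\begin{algorithm}[ht]
\caption{Latency-Bounded Embedding}\label{alg:lat}
\begin{algorithmic}[1]
\FORALL{servers $x$}
\STATE put the empty profile in $\mathcal P_x$
\STATE for each $v\in V$, put $(\{v\},0)$ in $\mathcal P_x$, unless $v$ is adjacent to $g$ and $\dist(x,g)>D$
\ENDFOR
\FORALL{internal nodes $x$, children before parents}
\FORALL{children $y$ of $x$, joined to $x$ by a link $e$}
\STATE $\mathcal Q_y\gets\{(S,\min\{D+1,p+d_e\}) : (S,p)\in\mathcal P_y,\ \Flow[S]\le c_e\}$
\ENDFOR
\IF{$x$ has a single child $y$}
\STATE $\mathcal P_x\gets\mathcal Q_y$
\ELSE
\STATE let $y,z$ be the children of $x$, and set $\mathcal P_x\gets\emptyset$
\FORALL{$(S,p)\in\mathcal Q_y$ and $(S',p')\in\mathcal Q_z$ with $S\cap S'=\emptyset$}
\IF{$p(u)+p'(v)\le D$ for all request edges $uv$ with $u\in S$ and $v\in S'$}
\STATE put $(S\cup S',p\cup p')$ in $\mathcal P_x$
\ENDIF
\ENDFOR
\ENDIF
\ENDFOR
\STATE accept if and only if $\mathcal P_g$ contains a profile with $S=V$
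\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dp}
Algorithm~\ref{alg:lat} solves the latency-bounded embedding problem in time $O((2D+5)^kk^2n)$.
\end{lemma}

\begin{proof}
The sets $\mathcal P_x$ are correct at servers. A map into the subtree of an internal node $x$ is valid exactly when three conditions hold: its restrictions to the children's subtrees are valid, the links to the children are not overloaded, and every request edge between the two subtrees has delay at most $D$. Such an edge is routed through $x$, so its delay is the sum of the two distances to $x$. Truncating distances at $D+1$ does not change whether this sum is at most $D$. Correctness follows by induction, and an embedding can be recovered by storing one derivation of each profile.

Store the sets as tables indexed by profiles. In a pair of disjoint profiles, each VM is either absent, or on one of two sides with one of $D+2$ values. There are thus $(2D+5)^k$ pairs to enumerate at each node, and each is handled in time $O(k^2)$.
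\end{proof}

\subsection{Approximating the minimum latency}

\begin{theorem}\label{thm:alg}
For every rational $\e>0$, there is a $(1+\e)$-approximation with running time $(8/\e+9)^k\poly(n)$, for arbitrary requests and tree networks.
\end{theorem}

\begin{proof}
We may assume that $k\le n$ and that the request has an edge. The optimum, if it exists, is then one of at most $n^2$ positive distances in $N$. For each such distance $D$, let $\eta=\e D/4$ and give every node $x$ the rounded depth $\lfloor\dist(g,x)/\eta\rfloor$. Define the rounded delay of a link as the difference of the rounded depths of its ends, and let $\dist'$ be the resulting distance.

The distance between two nodes is the sum of their depths, minus twice the depth of their lowest common ancestor. Hence $|\eta\,\dist'(x,y)-\dist(x,y)|\le2\eta$, whatever the height of the tree.

Run Algorithm~\ref{alg:lat} with the rounded delays and the bound $D'=\lfloor4/\e\rfloor+2$. It succeeds if a feasible embedding of latency at most $D$ exists. Any embedding it finds is feasible and has true latency at most $\eta(D'+2)\le(1+\e)D$. Return the best embedding found over all choices of $D$. The running time follows from Lemma~\ref{lem:dp}, since $2D'+5\le8/\e+9$.
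\end{proof}

\subsection{Other Objective Functions}\label{sec:other}

For completeness, we explain why the other readings of the remark in~\cite{DKPS} escape our lower bounds. The total delay of all request edges is a sum over links $e$, in which the term for $e$ is $d_e$ times the number of request edges leaving $S_e$. This term depends only on $S_e$. Average latency is therefore minimized by the subset recurrence, with a sum in place of the maximum and with overloaded links forbidden.

For the maximum over all pairs of VMs, guess the two occupied servers $x,y$ that are farthest apart. In a tree, every occupied server is then within $\dist(x,y)/2$ of the midpoint of the route from $x$ to $y$. Conversely, any two servers in this ball are within $\dist(x,y)$ of each other. It suffices to run the algorithm of~\cite{DKPS} on the servers of each of these $O(n^2)$ balls.

\section{Conclusion and Future Work}\label{sec:conclusion}

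A latency bound on communicating VMs changes the complexity of bandwidth-aware allocation in trees. The problem becomes W[1]-hard even for weighted paths. For general requests, under ETH, the base $3$ must be replaced by a polynomial in $1/\e$ to reach accuracy $\e$, and such a base suffices.

Three questions remain. Theorems~\ref{thm:path} and~\ref{thm:robust} inherit from Theorem~\ref{thm:psi} a gap of $\log k$ in the exponent, compared with the $n^{O(k)}$ time of exhaustive search. Theorems~\ref{thm:eth} and~\ref{thm:alg} determine the base only up to a polynomial. Finally, Theorem~\ref{thm:eth} uses dense requests and exact capacities, and we do not know whether its bounds hold for sparse requests or when links may be overloaded by a constant factor.

\end{document}
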